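\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\strings}{\{0,1\}^*}
\newcommand{\seqs}{\{0,1\}^{\infty}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newenvironment{proof}[1][Proof.]%
{\begin{trivlist}\item[]\hspace{\parindent}{\em #1}}%
{\ $\bullet$\end{trivlist}}

\title{A Short Proof of Kautz's Independence Theorem\\
for Bounded Place Selections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bounded Kolmogorov-Loveland selection rule examines the bits of a
sequence in a recursively and adaptively chosen order, and selects an
examined bit unless it lies below a threshold that rises to infinity.
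Kautz proved that if such a rule runs forever on an algorithmically
random sequence and leaves infinitely many bits nonselected, then the
nonselected bits are algorithmically random relative to the selected
ones.  We give a short proof of this theorem in its full relativized
form.  The proof works directly from Martin-L\"of's definition, and its
one estimate consists of adding the areas of disjoint rectangles.
\end{abstract}

\section{Introduction}

If a random sequence is divided into two parts by someone who must place
each bit before seeing it, we expect both parts to be random and neither
to be of any help in predicting the other.  The first expectation goes
back to von Mises \cite{vonMises}, for whom a sequence was random if no
admissible choice of a subsequence could change its limiting frequencies.
Church \cite{Church} took the admissible choices to be those made by an
algorithm reading from left to right.  Kolmogorov and Loveland allowed
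the algorithm to choose the order of reading as well (see \cite{USS}).

The second expectation can be expressed using Martin-L\"of's notion of
randomness \cite{MartinLof} relative to an oracle.  By a theorem of van
Lambalgen \cite{vanLambalgen}, the even-numbered bits of a random sequence
are random relative to the odd-numbered bits.  Kautz
\cite[Theorem 4.5]{Kautz} extended this to the adaptive division made by a
{\em bounded\/} Kolmogorov-Loveland rule that runs forever on the sequence:
the nonselected bits, if there are infinitely many, are random relative to
the selected bits.  The result also appears in the work of Kautz and
Miltersen \cite{KM}, where it is a tool for showing that NP is not small
in exponential time relative to a random oracle.

Kautz's proof runs the selection backward.  It builds a function that
reconstructs part of the original sequence from guesses at the two
subsequences, verifies five properties of this function, and then uses a
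counting lemma on trees to control the total measure of the guesses.  For
more special rules there is another route, taken for instance by
Petrovi\'c \cite[proof of Proposition 1]{Petrovic} for certain total
monotonic rules.  One observes that the division is a computable
measure-preserving bijection, and then invokes conservation of randomness
and van Lambalgen's theorem.  To reach Kautz's theorem in this way one
must also deal with partial rules and with finite subsequences.

In this paper we prove Kautz's theorem (Theorem \ref{main}) with no
reconstruction and no appeal to either of those two results.  We run the
selection forward, dealing the bits into two piles, and stop as soon as
one pile fails a test that uses the other as its oracle.  Each way of
stopping gives a rectangle in $\seqs\times\seqs$ whose area is the
probability of stopping in that way.  The rectangles are disjoint and lie
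in a set of small area, so stopping is unlikely.

Several ingredients are borrowed.  The observation that a bit which falls
below the threshold can no longer be selected is used by Kautz in his
reconstruction.  Truncating a test so that it is valid for every oracle,
and then averaging over oracles, comes from the usual proof of van
Lambalgen's theorem (compare \cite[Theorem 4.4]{Kautz}).  That choosing
bits before seeing them preserves their distribution is the principle of
Doob's theorem on gambling systems \cite{Doob}, and pulling a test back
along a selection rule is the standard way to treat a single subsequence
(see \cite[Theorem 20]{Shen}).  Our contribution is the stopped two-pile
argument, which combines these ideas in a single estimate.

\section{Preliminaries}

We write $\strings$ for the set of binary strings, $\seqs$ for the set of
infinite binary sequences, $\lambda$ for the empty string, and $|\sigma|$
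for the length of $\sigma$.  The bits of $X$ are $X[0],X[1],\ldots$, and
$\sigma\sqsubseteq X$ means that $\sigma$ is a prefix of the string or
sequence $X$.  The join $X\oplus Y$ interleaves $X$ and $Y$.  A finite
string $Q$ adds no computing power, so ``relative to $Q\oplus D$'' then
just means ``relative to $D$.''

Let $\Ext(\sigma)=\{X\in\seqs:\sigma\sqsubseteq X\}$, and for a set $U$ of
strings let $\Ext(U)=\bigcup_{\sigma\in U}\Ext(\sigma)$.  The fair-coin
measure on $\seqs$ is denoted $\Prob$, and $\Prob(U)$ stands for
$\Prob(\Ext(U))$.  We refer to the product measure on $\seqs\times\seqs$
as {\em area}.  Thus the rectangle $\Ext(\tau)\times\Ext(\sigma)$ has area
$2^{-|\tau|-|\sigma|}$.  The only theorem we quote is Fubini's, in the
following form: an open set $\cV\subseteq\seqs\times\seqs$ has area
$\int\Prob\{Z:(Y,Z)\in\cV\}\,dY$.

\section{Effective Null Covers}

\begin{definition}\rm
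A {\em Martin-L\"of test relative to $D$\/} is a sequence of classes
$\Ext(U_i)$, where the sets $U_i\subseteq\strings$ are recursively
enumerable in $D$, uniformly in $i$, and $\Prob(U_i)\leq 2^{-i}$.  The test
{\em covers\/} the sequences in $\bigcap_i\Ext(U_i)$.  A sequence is
{\em (algorithmically) random relative to $D$\/} if no such test covers it.
\end{definition}

We will need to run a test with part of its oracle varying.  Fix $D$, and
consider a machine which, given $i$ and the oracle $Y\oplus D$, enumerates
a set of strings $U_i^Y$.  Let $U_{i,s}^{\tau}$ be the finite set it
enumerates within $s$ steps when queries to $Y$ are answered from the
string $\tau$, the computation being cut off at any query beyond $\tau$.
This set can be computed from $i,s,\tau$ with oracle $D$.  It can only grow
as $s$ increases and $\tau$ is extended, and it is contained in $U_i^Y$
whenever $\tau\sqsubseteq Y$.  The following normalization is standard.

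\begin{lemma}\label{trim}
Let $N,D\in\seqs$ and let $Q$ be a finite or infinite binary sequence.  If
$N$ is not random relative to $Q\oplus D$, there is a machine as above
such that for every $i$,
\begin{enumerate}
\item[(i)] $\Prob(U_i^Y)\leq 2^{-i}$ for all $Y\in\seqs$, and
\item[(ii)] $N$ has a prefix in $U_{i,s}^{\tau}$ for some $s$ and some
string $\tau\sqsubseteq Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a machine enumerating a test relative to $Q\oplus D$ that covers $N$;
if $Q$ is finite, take one that queries only $D$.  It satisfies (ii), since
each string is enumerated after finitely many steps.  To obtain (i), make
it withhold any string that would raise the measure of its output so far
above $2^{-i}$.  Nothing is withheld when the queries are answered from
$Q$, so (ii) remains true.
\end{proof}

\section{Independence and bounded place selections}

As in \cite{USS} and \cite{Kautz}, we think of a sequence as a row of
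face-down cards, each bearing one bit.  A function $F$ says which card to
examine next, and a function $H$ marks a threshold below which cards may be
examined but not selected.  The definition is that of
\cite[Definition 4.1]{Kautz}.

\begin{definition}\rm\label{sel}
Let $F,H:\strings\rightarrow\mathbb{N}$ be partial recursive, possibly
relative to an oracle.  Given $A\in\seqs$, put $\xi_0=\lambda$ and
\[
z_j=F(\xi_j),\qquad h_j=H(\xi_j),\qquad \xi_{j+1}=\xi_jA[z_j].
\]
The pair {\em runs forever\/} on $A$ if all these values are defined and
the positions $z_j$ are distinct.  It is a {\em bounded Kolmogorov-Loveland
place selection\/} if $H$ is nondecreasing with respect to $\sqsubseteq$,
and $h_j\rightarrow\infty$ whenever the pair runs forever.

Suppose it runs forever on $A$.  Position $z_j$ is {\em selected\/} if
$z_j\geq h_j$.  The sequence $Q^*$ lists the bits of $A$ at the selected
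positions, in order of selection.  The sequence $N$ lists the bits at all
other positions, examined or not, from left to right.
\end{definition}

Here, as in \cite{Kautz}, $Q^*$ is defined only when the selection runs
forever.  Either $Q^*$ or $N$ may be finite.

\begin{theorem}[Kautz]\label{main}
Let $A,B,C\in\seqs$, with $A$ random relative to $B\oplus C$.  Let $Q^*$
and $N$ be obtained from $A$ as in Definition \ref{sel}, by a bounded
Kolmogorov-Loveland place selection whose functions $F$ and $H$ are partial
recursive in $B$.  If $N$ is infinite, then $N$ is random relative to
$Q^*\oplus(B\oplus C)$, and in particular relative to $Q^*\oplus C$.
\end{theorem}

In preparation for the proof, we recast the selection so that every card it
examines goes at once to its final place in $Q^*$ or $N$.

\medskip
{\bf The deal.}  Lay out an arbitrary $X\in\seqs$ as a row of cards.  We
keep a history $\xi$ and two piles $\tau$ and $\sigma$, all three initially
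the empty string.  To {\em deal\/} a card onto a pile is to remove it from
the row, turn it over, and append its bit to that pile.  In round
$j=0,1,2,\ldots$ we compute $h=H(\xi)$ and $z=F(\xi)$, waiting forever if
either diverges, and then do the following.
\begin{enumerate}
\item[(a)] Deal onto $\sigma$, from left to right, all cards still in the
row at positions below $h$.
\item[(b)] If card $z$ is still in the row, deal it onto $\tau$.
\item[(c)] Append $X[z]$ to $\xi$.
\end{enumerate}
The card used in (c) has already been dealt.  So the procedure learns about
$X$ only by dealing cards, and it chooses the position and the pile of each
card before seeing its face.

\begin{lemma}\label{piles}
When $X=A$, every round is completed, and the piles $\tau$ and $\sigma$
grow to $Q^*$ and $N$ respectively.
\end{lemma}

\begin{proof}
By (c), round $j$ begins with $\xi=\xi_j$, so it has $h=h_j$ and $z=z_j$.
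If $z_j<h_j$, card $z_j$ is gone from the row after (a).  If $z_j\geq h_j$,
it is still there, because the thresholds so far are at most $h_j$ and the
earlier $z_k$ differ from $z_j$.  Hence (b) deals exactly the selected
cards, in order of selection.  All other cards are dealt by (a), since
$h_j\rightarrow\infty$.  They are dealt in order of position, since (a)
always takes the leftmost card remaining.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}.]
Let $D=B\oplus C$, and suppose that $N$ is not random relative to
$Q^*\oplus D$.  Take the sets $U_i^Y$ of Lemma \ref{trim}, with $Q=Q^*$.
Given $i$, add the following instruction to round $j$ of the deal.
\begin{enumerate}
\item[(d)] If $\sigma$ has a prefix in $U_{i,j}^{\tau}$, stop.
\end{enumerate}
Let $\cS_i$ be the class of all $X$ on which the deal stops at (d).
Stopping is witnessed by a finite computation with oracle $X\oplus D$, so
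$\cS_i=\Ext(S_i)$ for a set $S_i$ that is recursively enumerable in $D$,
uniformly in $i$.  Two claims will show that these classes form a test
covering $A$.

\begin{claim}
$A\in\cS_i$.
\end{claim}

\begin{proof}
By Lemma \ref{trim}(ii) there are $\sigma'\sqsubseteq N$,
$\tau'\sqsubseteq Q^*$ and $s$ with $\sigma'\in U_{i,s}^{\tau'}$.  By
Lemma \ref{piles} the deal on $A$, unless it stops sooner, reaches (d) in
some round $j\geq s$ with $\sigma'\sqsubseteq\sigma$ and
$\tau'\sqsubseteq\tau$.  It then stops.
\end{proof}

\begin{claim}
$\Prob(\cS_i)\leq 2^{-i}$.
\end{claim}

\begin{proof}
For $X\in\cS_i$, let the {\em transcript\/} of $X$ be the string of bits on
all the cards dealt before stopping, in the order dealt.  A transcript $w$
determines the entire run, including the positions dealt and the final
piles $\tau_w$ and $\sigma_w$.  The sequences with transcript $w$ are those
having prescribed bits at $|w|$ distinct positions, so they have measure
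$2^{-|w|}$.  Since $|w|=|\tau_w|+|\sigma_w|$, this is also the area of the
rectangle
\[
\cR_w=\Ext(\tau_w)\times\Ext(\sigma_w).
\]
By (d), each $\cR_w$ lies in the open set
$\cV=\{(Y,Z):Z\in\Ext(U_i^Y)\}$.

These rectangles are pairwise disjoint.  Indeed, let $w\neq w'$ be
transcripts.  Neither is a prefix of the other, because a run that has seen
a whole transcript stops without dealing another card.  So the two runs
agree until some card shows $0$ in one and $1$ in the other.  The pile for
that card was chosen before it was seen, so it occupies the same place in
the same pile in both runs.  Hence $\cR_w\cap\cR_{w'}=\emptyset$.

Summing over all transcripts and using Lemma \ref{trim}(i), we obtain
\[
\Prob(\cS_i)=\sum_w\mathrm{area}(\cR_w)\leq\mathrm{area}(\cV)
=\int\Prob(U_i^Y)\,dY\leq 2^{-i},
\]
as claimed.
\end{proof}

Thus $\{\cS_i\}$ is a Martin-L\"of test relative to $B\oplus C$ that covers
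$A$, contrary to hypothesis.
\end{proof}

Apart from instruction (d), the argument following Lemma \ref{piles} treats
the two piles alike.  Exchanging their roles shows, under the same
assumptions on $A$ and the selection, that if $Q^*$ is infinite then it is
random relative to $N\oplus(B\oplus C)$.  So independence in this direction
does not require the converse half of van Lambalgen's theorem, through
which it is obtained in \cite{Kautz}.

\end{document}
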